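# Limit theorems for the minimal Wasserstein variation over general classes of monotone deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal Wasserstein variation, which measures the fit of several distributions on the line to a deformation model. We obtain its limit law for arbitrary distributions and for classes of monotone deformations subject to no differentiability, compactness or entropy assumption. Two conditions remain. The first is an integrability condition on the envelope of the class, which is optimal. The second concerns simultaneous jumps of the optimal deformations and cannot be removed. When the model holds, we also obtain the limit at the next order for nonparametric and nonidentifiable classes. Both limits can be bootstrapped with any resampling size $m_n\to\infty$ such that $m_n=o(n)$.

## 1. Introduction

Samples that record the same phenomenon often differ by a distortion of the measurement scale. Gene expression arrays are a standard instance, and quantile normalization (Bolstad et al., 2003) is a standard remedy. Before such a correction is applied, one would like to know whether a given class $\mathcal G$ of distortions can explain the data, that is, whether
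$$X_{i,j}=(\varphi_j^\star)^{-1}(\varepsilon_{i,j}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
for some $\varphi^\star\in\mathcal G$ and identically distributed $\varepsilon_{i,j}$.

Building on Munk and Czado (1998) and Freitag and Munk (2005), del Barrio, Lescornel and Loubes (2015), hereafter BLL, measured the fit by the smallest quadratic Wasserstein variation of the warped distributions. Their Theorem 3.1 is a central limit theorem for this quantity. It requires smooth positive densities, regularity conditions for the strong approximation of quantile processes, and a class $\mathcal G$ that is compact in a $C^1$-type norm. The limit is zero when the model holds. In that case their Theorem 4.3 gives a nondegenerate limit, but only for smooth identifiable parametric classes. The published version (del Barrio et al., 2019) keeps these restrictions.

More is known when no deformation is fitted; see the survey by del Barrio et al. (2025). For instance, non-Gaussian limits for a fixed cost are obtained by Sommerfeld and Munk (1978–style quantile methods are replaced there by duality; see their 2018 paper) and by Hundrieser et al. (2024). Steinkamp et al. (2026) treat variations of general order, with dependent samples, for distance distributions with positive densities. For an infimum over a class, the closest result we know of is Theorem 2.6 of Hundrieser et al. (2023). It is not confined to the line, but it concerns two samples on compact spaces and a compact family of costs. It also assumes a Donsker condition and uniqueness of the Kantorovich potentials for every cost in the family.

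We show that on the line monotonicity can replace almost all of these assumptions. The model is set up in Section 2. In Section 3 we give the limit theorem for arbitrary distributions, possibly dependent samples and variations of any order $r>1$, and we show that its two conditions are needed. Section 4 gives the limit under the null for nonparametric classes, including convex ones. Bootstrap tests follow in Section 5, and all proofs are in Section 6.

## 2. A deformation model with monotone warping functions

Fix $J\ge2$ and $r>1$. We observe i.i.d. vectors $(X_{i,1},\dots,X_{i,J})$, $1\le i\le n$, whose coordinates may be dependent. The law $\mu_j$ of $X_{1,j}$ is any probability on an open interval $I_j\subset\mathbb R$, and $F_j^{-1}$ is its left-continuous quantile function. The class of deformations satisfies the following.

**(A1)** $\mathcal G$ is a nonempty set of tuples $\varphi=(\varphi_1,\dots,\varphi_J)$ of continuous nondecreasing maps $\varphi_j:I_j\to\mathbb R$, and $H_j(x):=\sup_{\varphi\in\mathcal G}|\varphi_j(x)|<\infty$ for all $x\in I_j$.

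The class need not be a product. For $y\in\mathbb R^J$ set
$$c(y)=\min_{z\in\mathbb R}\frac1J\sum_{j=1}^J|y_j-z|^r .$$
The minimizer is unique, lies between $\min_j y_j$ and $\max_j y_j$, and is continuous and nondecreasing in each $y_j$. Hence $c$ is $C^1$ and $|\partial_jc(y)|\le C|y|_\infty^{r-1}$. Moreover $c^{1/r}$ is a seminorm whose kernel is the diagonal.

Write $q^\varphi=(\varphi_j\circ F_j^{-1})_{j\le J}$, and let $\mu_j(\varphi_j)$ be the law of $\varphi_j(X_{1,j})$. The Wasserstein distance $W_r$ is the $L^r$ distance between quantile functions. So the $r$-th power of the Wasserstein variation around the barycenter (Agueh and Carlier, 2011) is
$$U(\varphi):=\inf_\eta\frac1J\sum_{j=1}^JW_r^r(\mu_j(\varphi_j),\eta)=\int_0^1c(q^\varphi(t))\,dt .$$
Let $U_n$ be the same criterion computed from the empirical measures, and put
$$A=\inf_{\mathcal G}U,\qquad A_n=\inf_{\mathcal G}U_n .$$
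The deformation model implies $A=0$. Since $\mathcal G$ is separable for locally uniform convergence, $A_n$ is measurable.

We may write $X_{i,j}=F_j^{-1}(\xi_{i,j})$, where the vectors $\xi_i$ are i.i.d. with uniform marginals. If $G_{n,j}$ is the empirical distribution function of $\xi_{1,j},\dots,\xi_{n,j}$, then
$$U_n(\varphi)=\int_0^1c(q^\varphi\circ G_n^{-1}),\qquad\text{where } q\circ G_n^{-1}:=(q_j\circ G_{n,j}^{-1})_{j\le J}.$$
Finally, $B=(B_1,\dots,B_J)$ is the continuous centered Gaussian process with
$$\mathbb E\,B_j(s)B_k(t)=\mathbb P(\xi_{1,j}\le s,\ \xi_{1,k}\le t)-st .$$
For independent samples we take the $\xi_{i,j}$ independent, so that the $B_j$ are independent Brownian bridges. Convergence in distribution is denoted by $\rightharpoonup$.

## 3. Nonparametric model: the general case

Our only integrability assumption bears on the envelopes.

**(A2)** For every $j$, $\displaystyle\int_0^\infty\mathbb P\big(H_j(X_{1,j})^r>x\big)^{1/2}dx<\infty$.

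It holds if $H_j(X_{1,j})$ has a moment of order larger than $2r$.

The infimum $A$ need not be attained. Let $\Gamma$ be the set of pointwise limits of sequences $\varphi^k\in\mathcal G$ with $U(\varphi^k)\to A$. By Helly's selection theorem, every such sequence has a pointwise convergent subsequence, so $\Gamma\neq\emptyset$. By dominated convergence, $U=A$ on $\Gamma$.

Elements of $\Gamma$ may be discontinuous. Thus $q_j^\varphi$ can jump either because the support of $\mu_j$ has a gap or because $\varphi_j$ jumps. We ask that simultaneous jumps be of the first kind.

**(A3)** If $\varphi\in\Gamma$ and at least two coordinates of $q^\varphi$ jump at the same point $t$, then for each such coordinate $j$ the map $\varphi_j$ is continuous at $F_j^{-1}(t)$ and at $F_j^{-1}(t+)$.

Whatever the distributions, (A3) holds when the elements of $\Gamma$ are continuous. This is the case for any equicontinuous class and for any class of convex maps.

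To describe the limit, let $q=q^\varphi$ and let $N$ be its countable set of discontinuities. For $t\in(0,1)$, $z\in\mathbb R^J$ and $v\in\mathbb R$, let $q[t,z,v]\in\mathbb R^J$ have $j$-th coordinate $q_j(t-)$ if $v\le z_j$, and $q_j(t+)$ if $v>z_j$. For continuous $b:[0,1]\to\mathbb R^J$ define
$$
D(\varphi,b)=-\sum_{j=1}^J\int_{(0,1)\setminus N}b_j\,\partial_jc(q)\,dq_j+\sum_{t\in N}\int_{\mathbb R}\Big(c\big(q[t,b(t),v]\big)-c\big(q[t,0,v]\big)\Big)dv. \tag{1}
$$

**Theorem 3.1.** *Under (A1) and (A2), $\sqrt n\sup_{\mathcal G}|U_n-U|=O_{\mathbb P}(1)$. Almost surely, the expression $D(\varphi,B)$ converges absolutely for all $\varphi\in\Gamma$ and is bounded on $\Gamma$. If (A3) also holds, then*
$$\sqrt n\,(A_n-A)\rightharpoonup S(B):=\inf_{\varphi\in\Gamma}D(\varphi,B).$$

For $r=2$ the limit is simpler. Set $\tilde q_j(t)=\frac12(q_j(t-)+q_j(t+))$ and $\delta_j(t)=q_j(t+)-q_j(t-)$. Expanding $c(y)=J^{-2}\sum_{j<k}(y_j-y_k)^2$ in (1) gives
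$$
D(\varphi,B)=-\frac2J\sum_j\int_0^1B_j\Big(\tilde q_j-\frac1J\sum_k\tilde q_k\Big)dq_j+\frac1{J^2}\sum_{t\in N}\sum_{j<k}\delta_j(t)\delta_k(t)\,|B_j(t)-B_k(t)| . \tag{2}
$$

Theorem 3.1 of BLL is a special case. Their assumption $\mathcal A6$ implies (A2). Their compactness assumption gives $\Gamma\subset\mathcal G$, and hence (A3). In their setting $N=\emptyset$ and $dq_j=(\varphi_j'/f_j)\circ F_j^{-1}\,dt$, where $f_j$ is the density of $\mu_j$. So (2) is their limit process, with $B$ replaced by $-B$. Their assumptions $\mathcal A2$, $\mathcal A3$ and $\mathcal A5$ on the distributions can therefore be deleted, and their $\mathcal A4$ can be replaced by (A3).

Discrete, mixed and singular distributions are all covered. For any $r$, if $\Gamma=\{\varphi\}$ and no two coordinates of $q^\varphi$ jump together, then $S$ is linear and the limit is centered Gaussian.

Neither of the two conditions can be dropped.

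**Proposition 3.2.** *Let $J=2$ and let $\mu_2$ be uniform on $(0,1)$.*

*(i) Let $H:(0,1)\to[1,\infty)$ be any nondecreasing function such that $\int_0^1H^r<\infty$ and the integral in (A2) diverges. There is a class of bounded Lipschitz maps, satisfying (A1) and (A3) with $H_1=0$ and $H_2\le H$, for which $\sqrt n(A_n-A)$ is not tight.*

*(ii) There are a law $\mu_1$ and a uniformly bounded class satisfying (A1) for which, with independent samples, $\sqrt n(A_n-A)$ does not converge in distribution.*

In (i) one may take $H(1-s)^r=2s^{-1/2}/\log(e^2/s)$. So a finite moment of order $2r$ for the envelope is not enough. Conditions of the type (A2) are known from the Donsker theory of monotone classes (Dudley and Koltchinskii, 1995; van der Vaart, 1996) and from the theory of the empirical $W_1$ distance (del Barrio, Giné and Matrán, 1999).

## 4. Nonparametric model: behavior under the null

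Throughout this section $A=0$. If the common warped distribution has gaps in its support, the last term of (2) can give a nondegenerate limit at rate $\sqrt n$. If some $q^\varphi$ with $\varphi\in\Gamma$ is continuous, then $S(B)=0$ and a finer analysis is needed. We assume the following.

**(B1)** There is a function $w\ge0$ with $\int_0^1(t(1-t))^{r/2}w(t)^r\,dt<\infty$ such that $q_j^\varphi(t)-q_j^\varphi(s)\le\int_s^tw$ for all $s<t$, all $j$ and all $\varphi\in\mathcal G$.

For $\varphi\in\Gamma$, all the coordinates of $q^\varphi$ are then equal to one locally absolutely continuous function $g_\varphi$, the template quantile function, and $0\le g_\varphi'\le w$.

In the deformation model, suppose that the maps $\varphi_j\circ(\varphi_j^\star)^{-1}$ are uniformly Lipschitz. Then one can take $w=Cg_{\varphi^\star}'$, provided this function has the required integrability. For $r=2$ this is assumption A10 of BLL, which fails for Gaussian templates. For $1<r<2$ it holds for Gaussian and exponential templates.

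Let $\mathbb L=L^r((0,1);\mathbb R^J)$, and let $\Pi$ be the map that subtracts from a vector the mean of its coordinates. Call $h\in\mathbb L$ a *direction at* $\varphi\in\Gamma$ if, for some family $\varphi^\tau\in\mathcal G$,
$$(q^{\varphi^\tau}-q^\varphi)/\tau\to h\quad\text{in }\mathbb L\text{ as }\tau\downarrow0 .$$
The *tangent cone* $T_\varphi$ is the closure in $\mathbb L$ of the set of all $\Pi h$, where $h$ is a direction at $\varphi$. The next condition adapts the regularity condition of Chernoff (1954); see also Geyer (1994).

**(B2)** If $\varphi^k\in\mathcal G$ converges pointwise to $\varphi\in\Gamma$, if $\tau_k\to0+$, and if $\Pi q^{\varphi^k}/\tau_k$ converges weakly in $\mathbb L$, then the limit belongs to $T_\varphi$.

**Theorem 4.1.** *Assume $A=0$, (A1), (A2), (B1) and (B2). Then*
$$n^{r/2}A_n\rightharpoonup L(B):=\inf_{\varphi\in\Gamma}\ \inf_{h\in T_\varphi}\int_0^1c\big(h(t)-g_\varphi'(t)B(t)\big)\,dt<\infty .$$
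*For $r=2$, $L(B)=J^{-1}\inf_{\varphi\in\Gamma}\operatorname{dist}_{\mathbb L}^2(g_\varphi'\,\Pi B,\ T_\varphi)$.*

Neither the deformations nor the template need be identifiable, and $T_\varphi$ may have infinite dimension. Condition (B2) is automatic in two main cases.

**Proposition 4.2.** *Assume $A=0$, (A1) and (A2).*

*(i) If $\mathcal G$ is convex, then (B2) holds, and every $T_\varphi$ equals the closure $T$ of $\{\lambda\Pi q^\psi:\lambda>0,\ \psi\in\mathcal G\}$.*

*(ii) Let $\mathcal G=\{\varphi_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ compact and $\theta\mapsto\varphi_\theta$ pointwise continuous. Suppose that $\theta\mapsto U(\varphi_\theta)$ has a unique zero $\theta^\star$, interior to $\Theta$. Suppose also that $\theta\mapsto q^{\varphi_\theta}\in\mathbb L$ has a Fréchet derivative $\dot q$ at $\theta^\star$, with $\Pi\dot q$ injective. Then (B2) holds, $\Gamma=\{\varphi_{\theta^\star}\}$, and the tangent cone is the range of $\Pi\dot q$.*

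In case (ii) with $r=2$, define a symmetric matrix $\Phi$ and a vector $Y$ by $v'\Phi v=\frac2J\|\Pi\dot qv\|^2$ and $v'Y=\frac2J\langle\Pi\dot qv,g'\Pi B\rangle$, where $g$ is the template. Then
$$L(B)=J^{-1}\|g'\Pi B\|^2-\tfrac12Y'\Phi^{-1}Y,$$
which is the limit in Theorem 4.3 of BLL. Case (i) gives limits of a different form.

**Example (dispersive order).** Let $J=r=2$. Let $\mathcal G$ consist of the pairs $(\mathrm{id},\psi)$ with $\psi$ nondecreasing, $1$-Lipschitz and $|\psi(0)|\le1$. The model says that $\mu_1$ is the image of $\mu_2$ under such a contraction.

Take independent samples from a common law with a continuous positive density on a compact interval, and let $g$ be its quantile function. The positive multiples of the maps $\mathrm{id}-\psi$ are all the nondecreasing Lipschitz maps. Hence $T=\{(k,-k):k\in\mathcal M\}$, where $\mathcal M$ is the cone of nondecreasing functions in $L^2(0,1)$. Therefore
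$$nA_n\rightharpoonup\tfrac12\operatorname{dist}^2_{L^2}(g'B_1,\mathcal M).$$
This is half the squared residual of the isotonic regression of $g'B_1$, and it is almost surely positive.

## 5. Testing procedures

### 5.1. Bootstrap

Draw $m_n$ of the observed vectors with replacement, and let $A_n^*$ be the minimal variation of this resample. Write $\mathcal L^*$ for laws conditional on the data.

**Theorem 5.1.** *Let $m_n\to\infty$ and $m_n/n\to0$.*

*(i) Under (A1)–(A3), $\mathcal L^*\big(\sqrt{m_n}(A_n^*-A_n)\big)\rightharpoonup\mathcal L(S(B))$ in probability. If $S$ is linear, this also holds with $m_n=n$.*

*(ii) Under the assumptions of Theorem 4.1, $\mathcal L^*\big(m_n^{r/2}A_n^*\big)\rightharpoonup\mathcal L(L(B))$ in probability.*

For comparison, the nonparametric bootstrap of BLL (their Corollary 5.4) requires $m_n=o(\sqrt n)$ and $A>0$.

### 5.2. Goodness of fit

Suppose that the limiting distribution function is continuous and strictly increasing at the quantile used.

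To test $A=0$, reject when $n^{r/2}A_n$ exceeds the conditional $(1-\alpha)$-quantile of $m_n^{r/2}A_n^*$. By (ii), this test has asymptotic level $\alpha$. It is consistent under (A1) and (A2), because $A_n$ and $A_n^*$ both tend to $A$ in probability (Lemma 6.2) and $m_n=o(n)$.

To test $A\ge\Delta_0$, reject when $\sqrt n(A_n-\Delta_0)$ is below the conditional $\alpha$-quantile of $\sqrt{m_n}(A_n^*-A_n)$. By (i), the rejection probability tends to $0$, $\alpha$ or $1$ according as $A>\Delta_0$, $A=\Delta_0$ or $A<\Delta_0$.

## 6. Appendix

We treat the sample and the resample together. Below, $G_n$ denotes the uniform empirical distribution functions of one of the following:

- the sample, with $\tau_n=n^{-1/2}$;
- a resample of size $m_n\le n$, where $m_n\to\infty$ and $m_n/n\to\gamma\in\{0,1\}$, with $\tau_n=m_n^{-1/2}$.

The quantities $U_n$ and $A_n$ are computed from $G_n$, and all probabilities are unconditional. Put $a_n=(G_n-\mathrm{id})/\tau_n$.

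By Donsker's theorem and its bootstrap version (van der Vaart and Wellner, 1996, Theorem 3.6.3), the processes $a_n$ of the sample and of two conditionally independent resamples converge jointly in distribution to
$$(B,\ \gamma B+B',\ \gamma B+B''), \tag{3}$$
where $B,B',B''$ are i.i.d. By Skorokhod's theorem, we may assume that this convergence is uniform almost surely. We write $b$ for the limit of the process $a_n$ at hand. It is continuous and vanishes at $0$ and $1$.

With $V=G_{n,j}^{-1}(u)$ we have $G_{n,j}(V-)\le u\le G_{n,j}(V)$. So $(V-u)/\tau_n$ lies between $-a_{n,j}(V)$ and $-a_{n,j}(V-)$, and
$$(G_{n,j}^{-1}-\mathrm{id})/\tau_n\to-b_j\quad\text{uniformly, almost surely.} \tag{4}$$

For $l\ge1$, and for locally absolutely continuous $g$, set
$$\rho_l(a)=\sup_{[0,2^{-l}]}|a|+\sup_{[1-2^{-l},1]}|a|,\qquad\|g\|_*^r=\int_0^1(t(1-t))^{r/2}|g'(t)|^r\,dt .$$
We use the following result of Bobkov and Ledoux (2019, Theorem 5.3). If $\nu$ has a locally absolutely continuous quantile function $Q$, and $\nu_m$ is the empirical measure of $m$ independent draws from $\nu$, then
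$$\mathbb E\,W_r^r(\nu_m,\nu)\le C_r\,m^{-r/2}\|Q\|_*^r . \tag{5}$$

**Lemma 6.1.** *The following hold, with $C$ depending only on $r$ and $J$.*

*(i) $\mathbb E\rho_l(a_{n,j})\le C2^{-l/2}$ and $\mathbb E\rho_l(b_j)\le C2^{-l/2}$.*

*(ii) For an integer $p\ge1$, let $\Omega_{n,p}$ be the event that $G_{n,j}^{-1}(u)\ge2^{-p}u$ and $1-G_{n,j}^{-1}(u)\ge2^{-p}(1-u)$ for all $u$ and $j$. Then $\mathbb P(\Omega_{n,p})\ge1-C2^{-p/2}$.*

*(iii) $\mathbb E\|k\circ G_{n,j}^{-1}\|_r^r=\|k\|_r^r$ for $k\in L^r(0,1)$.*

*(iv) $\mathbb E\|g\circ G_{n,j}^{-1}-g\|_r^r\le C\tau_n^r\|g\|_*^r$.*

*Proof.* Consider first the sample. The process $a_{n,j}(t)/(1-t)$ is a martingale with variance $t/(1-t)$. Doob's inequality and symmetry show that the expected suprema of $|a_{n,j}|$ over $[0,s]$ and over $[1-s,1]$ are at most $C\sqrt s$. This holds first for $s\le1/2$, and then for all $s\le1$. It gives (i) for $a_{n,j}$.

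The process $G_{n,j}(t)/t$ is a reverse martingale with mean one, so its supremum exceeds $\lambda$ with probability at most $1/\lambda$. Together with the symmetric bound at $1$, this gives (ii). Part (iii) holds because each observation is uniform. Part (iv) follows from (5), applied to a primitive $Q$ of $|g'|$.

For a resample and fixed $j$, $G_{n,j}$ has the law of $G^{(m)}\circ G^{(n)}$. Here $G^{(m)}$ and $G^{(n)}$ are independent uniform empirical distribution functions of sizes $m=m_n$ and $n$, with inverses $V^{(m)}$ and $V^{(n)}$. In this representation
$$a_{n,j}=\sqrt m\,(G^{(m)}-\mathrm{id})\circ G^{(n)}+\sqrt m\,(G^{(n)}-\mathrm{id}).$$
Part (i) follows by conditioning on $G^{(n)}$ and using $\mathbb E\sqrt{G^{(n)}(s)}\le\sqrt s$, and likewise at $1$. For (ii), apply the previous bound to both factors with $\lambda=2^{p/2}$. Part (iii) is unchanged. For (iv), write
$$g\circ V^{(n)}\circ V^{(m)}-g=(g\circ V^{(n)}-g)\circ V^{(m)}+(g\circ V^{(m)}-g)$$
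and use (iii) and (iv) for ordinary samples.

In both cases, the bound on $b_j$ follows from Fatou's lemma. $\square$

For $f\in C^1(\mathbb R^J)$, let $D^f$ be given by (1) with $f$ in place of $c$, and put
$$\Delta_n^f(\varphi)=\tau_n^{-1}\int_0^1\big(f(q^\varphi\circ G_n^{-1})-f(q^\varphi)\big).$$
The quantile processes need not converge in our setting, so we work with level sets. This device is standard for $W_1$; see del Barrio, Giné and Matrán (1999) and Beare and Kaji (2025).

For $q=q^\varphi$, let $K_j(x)$ be the Lebesgue measure of $\{q_j\le x\}$. If $\varphi\in\mathcal G$, then $q_j$ is left-continuous, and so
$$q_j(u)\le x\iff u\le K_j(x),\qquad q_j(G_{n,j}^{-1}(u))\le x\iff u\le G_{n,j}(K_j(x)). \tag{6}$$
Let
$$\kappa_l=\sup\big\{|q_j^\varphi(t)|:\varphi\in\mathcal G,\ j\le J,\ 2^{-l}\le t\le1-2^{-l}\big\}.$$
The next lemma bounds the fluctuations over the whole class without any entropy estimate.

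**Lemma 6.2.** *Under (A1) and (A2), $\sum_l2^{-l/2}\kappa_l^r<\infty$. Suppose that $|\partial_jf(y)|\le\omega(|y|_\infty)$ for all $j$, with $\omega$ nondecreasing. Then*
$$\sup_{\mathcal G}|\Delta_n^f|\le2\sum_j\sum_{l\ge1}\kappa_{l+p+1}\,\omega(\kappa_{l+p+1})\,\rho_l(a_{n,j})\quad\text{on }\Omega_{n,p}, \tag{7}$$
$$\sup_{\Gamma}|D^f(\cdot,b)|\le2\sum_j\sum_{l\ge1}\kappa_{l+1}\,\omega(\kappa_{l+1})\,\rho_l(b_j). \tag{8}$$
*In particular, $\sup_{\mathcal G}|U_n-U|=O_{\mathbb P}(\tau_n)$.*

*Proof.* Suppose that $\kappa_l^r>x$. By monotonicity, some $|q_j^\varphi|^r$ exceeds $x$ on all of $(0,2^{-l}]$ or on all of $[1-2^{-l},1)$. Hence $2^{-l}\le\pi(x):=\max_j\mathbb P(H_j(X_{1,j})^r>x)$. Summing a geometric series gives
$$\sum_l2^{-l/2}\kappa_l^r=\int_0^\infty\sum_l2^{-l/2}\mathbf 1\{\kappa_l^r>x\}\,dx\le4\int_0^\infty\sqrt{\pi(x)}\,dx<\infty .$$

Let $E_l=\{u:2^{-l-1}<\min(u,1-u)\le2^{-l}\}$ and $\kappa=\kappa_{l+p+1}$. On $\Omega_{n,p}$, both $q$ and $q\circ G_n^{-1}$ map $E_l$ into $[-\kappa,\kappa]^J$. By (6),
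$$\int_{E_l}|q_j\circ G_{n,j}^{-1}-q_j|=\int_{-\kappa}^{\kappa}\int_{E_l}\big|\mathbf 1\{u\le K_j(x)\}-\mathbf 1\{u\le G_{n,j}(K_j(x))\}\big|\,du\,dx .$$
For any $t$ and $s$, the part of $[0,s]$ lying between $t$ and $G_{n,j}(t)$ has length
$$|t\wedge s-G_{n,j}(t)\wedge s|\le\sup_{[0,s]}|G_{n,j}-\mathrm{id}| .$$
This is clear for $t\le s$, and for $t>s$ it follows from $G_{n,j}(t)\ge G_{n,j}(s)$. The same argument applies to $[1-s,1]$. So the inner integral above is at most $\tau_n\rho_l(a_{n,j})$. The mean value theorem and summation over $l$ give (7).

For $t\in E_l$ and $\varphi\in\Gamma$ we have $|q(t\pm)|_\infty\le\kappa_{l+1}$. So the absolute contribution of $E_l$ to $D^f$, jumps included, is at most $\omega(\kappa_{l+1})\sum_j\int_{E_l}|b_j|\,dq_j$. The measure $dq_j$ gives $E_l$ mass at most $2\kappa_{l+1}$, and (8) follows.

For the last assertion, take $f=c$ and $\omega(y)=Cy^{r-1}$, and use Lemma 6.1(i) and (ii). $\square$

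The main step is the following deterministic lemma. It needs only pointwise convergence of the deformations.

**Lemma 6.3.** *Assume (A1) and (A3), and let $f\in C^1(\mathbb R^J)$ have compact support. Suppose that $a_n\to b$ uniformly and that $\varphi^n\in\mathcal G$ converges pointwise to $\varphi\in\Gamma$. Then $\Delta_n^f(\varphi^n)\to D^f(\varphi,b)$. The same holds along subsequences.*

*Proof.* Write $q^n,K_j^n$ for the objects attached to $\varphi^n$, and $q,K_j,N$ for those attached to $\varphi$. Let $Y_n^j(x,u)\in\mathbb R^J$ have $k$-th coordinate
$$q_k^n(G_{n,k}^{-1}(u))\ \text{ if }k<j,\qquad x\ \text{ if }k=j,\qquad q_k^n(u)\ \text{ if }k>j .$$
Pass from $q^n$ to $q^n\circ G_n^{-1}$ one coordinate at a time. By (6), the $j$-th step changes the value of $f$ at $u$ by
$$\int_{\mathbb R}\partial_jf(Y_n^j(x,u))\Big(\mathbf 1\{u\le K_j^n(x)\}-\mathbf 1\{u\le G_{n,j}(K_j^n(x))\}\Big)dx .$$
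Integrate in $u$ and substitute $u=K_j^n(x)+\tau_nv$. With oriented integrals, this gives
$$\Delta_n^f(\varphi^n)=-\sum_j\int_{\mathbb R}M_n^j(x)\,dx,\qquad M_n^j(x)=\int_0^{a_{n,j}(K_j^n(x))}\partial_jf\big(Y_n^j(x,K_j^n(x)+\tau_nv)\big)\,dv . \tag{9}$$
The functions $M_n^j$ are uniformly bounded and vanish outside a fixed bounded interval. It therefore suffices to find their limits almost everywhere.

Fix $j$. Discard the countably many $x$ that are discontinuity points of $K_j$ or have the form $q_j(s\pm)$ with $s\in N$. For any other $x$, we have $t_n:=K_j^n(x)\to t:=K_j(x)$ and $a_{n,j}(t_n)\to b_j(t)$. If $t\in\{0,1\}$, then $M_n^j(x)\to0$. Otherwise $q_j(t-)\le x\le q_j(t+)$. For fixed $v$, both $u_n=t_n+\tau_nv$ and $G_{n,k}^{-1}(u_n)$ tend to $t$. Monotonicity and pointwise convergence give
$$q_k^n(s_n)\to q_k(t)\quad\text{whenever } s_n\to t\text{ and } q_k\text{ is continuous at } t. \tag{10}$$

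*Case 1: $t\notin N$.* Here $x=q_j(t)$, and (10) gives $M_n^j(x)\to b_j(t)\,\partial_jf(q(t))$.

*Case 2: $t\in N$.* Here $q_j(t-)<x<q_j(t+)$. Put $z^j=(b_1(t),\dots,b_j(t),0,\dots,0)$ and $z^0=0$. Let $Y^j(x,v)$ be $q[t,z^j,v]$ with its $j$-th coordinate replaced by $x$. We claim that
$$Y_n^j(x,u_n)\to Y^j(x,v)\qquad\text{for } v\notin\{0,b_1(t),\dots,b_J(t)\}. \tag{11}$$
For the coordinates that are continuous at $t$, this is (10). This settles the case where only $q_j$ jumps at $t$.

Suppose now that another coordinate also jumps at $t$. For each $k$ such that $q_k$ jumps at $t$, (A3) gives
$$q_k^n(t)=\varphi_k^n(F_k^{-1}(t))\to q_k(t-),\qquad q_k^n(t+)=\varphi_k^n(F_k^{-1}(t+))\to q_k(t+).$$
Taking $k=j$, we get $q_j^n(t)<x<q_j^n(t+)$ for large $n$. Hence $t_n=t$ and $u_n=t+\tau_nv$.

By monotonicity, when $s_n\to t$, the values $q_k^n(s_n)$ tend to $q_k(t-)$ if $s_n\le t$, and to $q_k(t+)$ if $s_n>t$. Now $u_n\le t$ if and only if $v\le0$, while $G_{n,k}^{-1}(u_n)\le t$ if and only if $v\le a_{n,k}(t)$. This proves (11). Consequently,
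$$M_n^j(x)\to\int_0^{b_j(t)}\partial_jf(Y^j(x,v))\,dv .$$

It remains to integrate in $x$. On $(0,1)$, the image of Lebesgue measure under $K_j$ is $dq_j$. So Case 1 contributes the first term of $D^f$ to the limit of (9). For $t\in N$, integration over $q_j(t-)<x<q_j(t+)$ contributes
$$-\int_0^{b_j(t)}\Big(f\big(Y^j(q_j(t+),v)\big)-f\big(Y^j(q_j(t-),v)\big)\Big)dv=\int_{\mathbb R}\Big(f\big(q[t,z^j,v]\big)-f\big(q[t,z^{j-1},v]\big)\Big)dv .$$
The sum over $j$ telescopes to the term of $D^f$ indexed by $t$. $\square$

**Proof of Theorem 3.1.** The first assertion is part of Lemma 6.2. The second follows from (8) and its proof, because for $f=c$ the right side of (8) has finite expectation. We now prove that
$$\tau_n^{-1}(A_n-A)\to S(b)\quad\text{in probability.} \tag{12}$$
Set
$$Z_n^f=\inf_{\mathcal G}\big\{\tau_n^{-1}(U-A)+\Delta_n^f\big\},\qquad S^f=\inf_\Gamma D^f(\cdot,b).$$
The left side of (12) is $Z_n^c$.

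First let $f$ have compact support, and fix an outcome for which $a_n\to b$. As in BLL, we localize the infimum near $\Gamma$. For $\varphi\in\Gamma$, choose $\varphi^n\in\mathcal G$ converging pointwise to $\varphi$ with $U(\varphi^n)\le A+\tau_n^2$. Lemma 6.3 gives $\limsup Z_n^f\le D^f(\varphi,b)$. Hence $\limsup Z_n^f\le S^f$.

Conversely, let $\varphi^n$ attain $Z_n^f$ to within $1/n$. By (9), $\sup_n\sup_{\mathcal G}|\Delta_n^f|<\infty$, so $U(\varphi^n)\to A$. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $\varphi\in\Gamma$. Along it,
$$Z_n^f\ge\Delta_n^f(\varphi^n)-1/n\to D^f(\varphi,b)\ge S^f .$$
Thus $Z_n^f\to S^f$ almost surely.

Now take a smooth function $\chi$ equal to $1$ on $[-1,1]^J$ and to $0$ outside $[-2,2]^J$, and put $c_M=c\,\chi(\cdot/M)$. Lemma 6.2 applies to $c-c_M$ with $\omega(y)=Cy^{r-1}\mathbf 1\{y>M\}$, where $C$ does not depend on $M$. Together with Lemma 6.1 and Markov's inequality, it gives, for all $\eta>0$, $n$ and $p$,
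$$\mathbb P\big(|Z_n^c-Z_n^{c_M}|+|S^c-S^{c_M}|>\eta\big)\le C2^{-p/2}+\frac{C2^{p/2}}{\eta}\sum_l2^{-l/2}\kappa_l^r\,\mathbf 1\{\kappa_l>M\}.$$
The right side tends to zero when we let $M\to\infty$ and then $p\to\infty$. Since $Z_n^{c_M}\to S^{c_M}$ for every $M$, (12) follows. $\square$

**Proof of Proposition 3.2.** For $J=2$ we have $c(y)=2^{-r}|y_1-y_2|^r$.

(i) Let $\mathcal G$ consist of the pairs $(0,\psi)$ with $\psi$ nondecreasing, Lipschitz, $0\le\psi\le H$ and $\int_0^1\psi^r=1$. Condition (A3) holds because the first coordinate has no jumps. Since $U\equiv2^{-r}$ on $\mathcal G$,
$$2^r\sqrt n(A_n-A)=\inf_\psi\int\psi^r\,da_{n,2}.$$
Let $s_k$ be the Lebesgue measure of $\{H^r>2^k\}$. By assumption, $\sum_{k\ge1}2^ks_k<\infty$ and $\sum_{k\ge1}2^k\sqrt{s_k}=\infty$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}2^ks_k\le1$.

Take a finite set $E$ of integers $k\ge k_0$, and nondecreasing Lipschitz functions $e_k$ with $0\le e_k\le\mathbf 1_{(1-s_k,1)}$. Define
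$$\psi^r=1+\sum_{k\in E}2^{k-1}\Big(e_k-\int_0^1e_k\Big).$$
Then $\int\psi^r=1$ and $\psi^r\ge1/2$. Also $\psi^r\le H^r$, because $1+\sum_{k=1}^i2^{k-1}=2^i<H^r$ on $(1-s_i,1)$. So $(0,\psi)\in\mathcal G$. Letting $e_k$ increase to $\mathbf 1_{(1-s_k,1)}$ and optimizing over $E$, we get for every $K$
$$2^r\sqrt n(A_n-A)\le-\sum_{k=k_0}^K2^{k-1}a_{n,2}(1-s_k)_+\rightharpoonup-Z_K,\qquad Z_K:=\sum_{k=k_0}^K2^{k-1}B_2(1-s_k)_+ .$$
Put $\sigma_K=\sum_{k=k_0}^K2^{k-1}\sqrt{s_k(1-s_k)}$, which tends to infinity. We have $\mathbb EZ_K=\sigma_K/\sqrt{2\pi}$ and $\mathbb EZ_K^2\le\sigma_K^2/2$. The Paley–Zygmund inequality gives $\mathbb P(Z_K>\frac12\mathbb EZ_K)\ge1/(4\pi)$ for every $K$. This rules out tightness.

(ii) Let $\mu_1$ be Bernoulli with parameter $1/2$, with $I_1=(-1,2)$. For $k\ge2$ put $s_k=2^{-k^2}$. Let $\psi_k$ equal $0$ up to $\frac12+s_k$, equal $1$ from $\frac12+s_k+s_k^2$ on, and be affine in between. Take $\mathcal G=\{(\mathrm{id},\psi_k):k\ge2\}$, so that $A=0$. Then
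$$\Big|2^rU_n(\mathrm{id},\psi_k)-\big|G_{n,1}(\tfrac12)-G_{n,2}(\tfrac12+s_k)\big|\Big|\le G_{n,2}(\tfrac12+s_k+s_k^2)-G_{n,2}(\tfrac12+s_k).$$
Let $\zeta=B_1(\frac12)-B_2(\frac12)$. Almost surely, $2^r\sqrt n\,U_n(\mathrm{id},\psi_k)$ is at least $\sqrt n\,s_k/2-O(1)$, uniformly in $k$. On any range where $\sqrt n\,s_k$ is bounded, it equals $|\zeta-\sqrt n\,s_k|+o(1)$ uniformly. Hence
$$2^r\sqrt n\,A_n=\inf_k|\zeta-\sqrt n\,s_k|+o(1).$$
This tends to $\min(|\zeta|,|\zeta-1|)$ along $n=4^{i^2}$, and to $|\zeta|$ along $n=4^{i^2+i}$. These two limits have different means. $\square$

**Proof of Theorem 4.1.** Let $\|h\|_c=(\int_0^1c(h))^{1/r}$. This is a continuous seminorm on $\mathbb L$, so it is weakly lower semicontinuous. It satisfies $\|h\|_c=\|\Pi h\|_c\ge C^{-1}\|\Pi h\|_{\mathbb L}$. Put $R_{n,j}g=\tau_n^{-1}(g\circ G_{n,j}^{-1}-g)$ and $R_nq=(R_{n,j}q_j)_{j\le J}$. Then
$$\tau_n^{-1}U_n(\varphi)^{1/r}=\big\|\tau_n^{-1}\Pi q^\varphi+R_nq^\varphi\big\|_c . \tag{13}$$
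We prove that
$$\tau_n^{-r}A_n\to L(b)\quad\text{in probability.} \tag{14}$$

*Step 1: a fixed function.* If $\|g\|_*<\infty$, then
$$R_{n,j}g\to-g'b_j\quad\text{in }L^r(0,1),\text{ in probability.} \tag{15}$$
When $g'$ is continuous with compact support, this follows from (4). Such functions are dense for $\|\cdot\|_*$. Moreover, both $\mathbb E\|R_{n,j}g\|_r^r$ and $\mathbb E\|g'b_j\|_r^r$ are at most $C\|g\|_*^r$. The first bound is Lemma 6.1(iv), and the second holds because $b_j$ is a multiple of a Brownian bridge. By linearity, (15) follows.

In the same way, $wb\in\mathbb L$ almost surely. Since $0\in T_\varphi$, the limit $L(b)$ is finite.

*Step 2: upper bound.* Let $h$ be a direction at $\varphi\in\Gamma$, and put $h_n=(q^{\varphi^{\tau_n}}-q^\varphi)/\tau_n$. Since $\Pi q^\varphi=0$,
$$\tau_n^{-1}A_n^{1/r}\le\big\|R_nq^\varphi+h_n\circ G_n^{-1}\big\|_c .$$
For uniformly continuous $k$, we have $k\circ G_n^{-1}\to k$ uniformly. By Lemma 6.1(iii), $\mathbb E\|(h_n-k)\circ G_n^{-1}\|_{\mathbb L}^r\le C\|h_n-k\|_{\mathbb L}^r$. Approximating $h$ by such $k$, we obtain $h_n\circ G_n^{-1}\to h$ in $\mathbb L$, in probability. By (15), the upper bound above converges in probability to $\|\Pi h-g_\varphi'b\|_c$.

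The pairs $(g_\varphi',\Pi h)$ form a separable subset of $L^1_{\rm loc}(0,1)\times\mathbb L$. Since $0\le g_\varphi'\le w$, the last expression is continuous on this subset whenever $wb\in\mathbb L$. So $L(b)^{1/r}$ is almost surely its infimum over a fixed countable family of pairs. Taking finite subfamilies, we conclude that
$$\big(\tau_n^{-1}A_n^{1/r}-L(b)^{1/r}\big)_+\to0\quad\text{in probability.}$$

*Step 3: lower bound.* Let $W$ be a primitive of $w$. By (15), every subsequence has a further subsequence along which, almost surely, all the $R_{n,j}W$ are bounded in $L^r$. It suffices to show that $\liminf\tau_n^{-r}A_n\ge L(b)$ almost surely along such a subsequence.

Fix an outcome for which these bounds hold and $a_n\to b$. Pass to a subsequence that attains the lower limit, which we may assume finite. Choose $\varphi^n\in\mathcal G$ with $U_n(\varphi^n)\le A_n+\tau_n^{r+1}$, and put $q^n=q^{\varphi^n}$.

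By (B1), $|R_{n,j}q_j^n|\le|R_{n,j}W|$, so $R_nq^n$ is bounded in $\mathbb L$. By (13), so is $\tau_n^{-1}\Pi q^n$. In particular $U(\varphi^n)\to0$. By Helly's theorem and reflexivity, we may assume that $\varphi^n\to\varphi\in\Gamma$ pointwise and that $\tau_n^{-1}\Pi q^n\to h$ weakly. By (B2), $h\in T_\varphi$.

Let $\eta$ be continuous with compact support in $(0,1)$. By Fubini's theorem,
$$\int_0^1\eta\,R_{n,j}q_j^n=-\int_0^1\Big(\int_0^{a_{n,j}(t)}\eta(t+\tau_nv)\,dv\Big)dq_j^n(t).$$
The inner integral converges uniformly to $\eta b_j$, and for large $n$ it vanishes outside a fixed compact subset of $(0,1)$. Also $dq_j^n\to dg_\varphi$ vaguely. So the right side tends to $-\int\eta\,b_j\,g_\varphi'$.

Since $R_nq^n$ is bounded, it therefore converges weakly to $-g_\varphi'b$. By (13) and weak lower semicontinuity,
$$\liminf\tau_n^{-1}A_n^{1/r}\ge\|h-g_\varphi'b\|_c\ge L(b)^{1/r}.$$
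This proves (14). $\square$

**Proof of Proposition 4.2.** (i) Fix $\varphi\in\Gamma$, $\psi\in\mathcal G$ and $\lambda>0$. By dominated convergence, there are $\tilde\varphi^\tau\in\mathcal G$ with $\|q^{\tilde\varphi^\tau}-q^\varphi\|_{\mathbb L}\le\tau^2$. For small $\tau$, the tuple $(1-\lambda\tau)\tilde\varphi^\tau+\lambda\tau\psi$ belongs to $\mathcal G$. So $\lambda(q^\psi-q^\varphi)$ is a direction at $\varphi$. Its image under $\Pi$ is $\lambda\Pi q^\psi$, whence $T\subset T_\varphi$.

The set $T$ is closed and convex, hence weakly closed, and it contains every $\Pi q^\psi/\tau$. This gives both $T_\varphi\subset T$ and (B2).

(ii) By compactness and continuity, $U(\varphi_{\theta_k})\to0$ forces $\theta_k\to\theta^\star$. Thus $\Gamma=\{\varphi_{\theta^\star}\}$, and any sequence as in (B2) satisfies
$$\Pi q^{\varphi_{\theta_k}}=\Pi\dot q\,(\theta_k-\theta^\star)+o(|\theta_k-\theta^\star|).$$
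If $\Pi q^{\varphi_{\theta_k}}/\tau_k$ converges weakly, it is bounded. By injectivity, $(\theta_k-\theta^\star)/\tau_k$ is then bounded, so the limit lies in the range of $\Pi\dot q$. Conversely, the curves $\theta^\star+\tau v$ show that this range is contained in the tangent cone. $\square$

**Proof of Theorem 5.1.** We use the two-copy argument of Hoeffding (1952). Let $Z_n'$ and $Z_n''$ be the bootstrap statistics of two conditionally independent resamples. In case (i), (3) and (12) give
$$(Z_n',Z_n'')\rightharpoonup\big(S(\gamma B+B')-\gamma S(B),\ S(\gamma B+B'')-\gamma S(B)\big).$$
This limit equals $(S(B'),S(B''))$ if $\gamma=0$ or if $S$ is linear. In case (ii), (3) and (14) give the limit $(L(B'),L(B''))$.

In each case the limit is a pair of independent copies of the target variable $Z$. For bounded continuous $\phi$, the conditional expectation $\mathbb E^*\phi(Z_n')$ therefore has mean tending to $\mathbb E\phi(Z)$. Its second moment is $\mathbb E[\phi(Z_n')\phi(Z_n'')]$, which tends to $(\mathbb E\phi(Z))^2$. Hence $\mathbb E^*\phi(Z_n')\to\mathbb E\phi(Z)$ in probability. $\square$

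## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

Beare, B. K. and Kaji, T. (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.

Bolstad, B. M., Irizarry, R. A., Åstrand, M. and Speed, T. P. (2003). A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics* 19.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* 27.

del Barrio, E., González-Sanz, A., Loubes, J.-M. and Rodríguez-Vítores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

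del Barrio, E., Gordaliza, P., Lescornel, H. and Loubes, J.-M. (2019). Central limit theorem and bootstrap procedure for Wasserstein's variations with an application to structural relationships between distributions. *J. Multivariate Anal.* 169.

del Barrio, E., Lescornel, H. and Loubes, J.-M. (2015). A statistical analysis of a deformation model with Wasserstein barycenters: estimation procedure and goodness of fit test. arXiv:1508.06465.

Dudley, R. M. and Koltchinskii, V. I. (1995). Envelope moment conditions and Donsker classes. *Theory Probab. Math. Statist.* 51.

Freitag, G. and Munk, A. (2005). On Hadamard differentiability in $k$-sample semiparametric models, with applications to the assessment of structural relationships. *J. Multivariate Anal.* 94.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* 22.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

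Hundrieser, S., Klatt, M., Munk, A. and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* 30.

Hundrieser, S., Mordant, G., Weitkamp, C. A. and Munk, A. (2023). Empirical optimal transport under estimated costs: distributional limits and statistical applications. arXiv:2301.01287.

Munk, A. and Czado, C. (1998). Nonparametric validation of similar distributions and assessment of goodness of fit. *J. R. Stat. Soc. Ser. B* 60.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. Ser. B* 80.

Steinkamp, F., Rodríguez, L.-A., Otte, J. V. and Munk, A. (2026). Gromov-Wasserstein barycenter surrogates: statistical methodology, distributional limits and applications. arXiv:2609.11670.

van der Vaart, A. W. (1996). New Donsker classes. *Ann. Probab.* 24.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
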